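# The Limits of Scalar Sweeps in Optimal Control for Transportation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heyden, Pates and Rantzer showed that the optimal linear quadratic feedback for transportation on a path can be evaluated by two sweeps of scalar messages, when the links are integer delays and the flows are free of cost. We allow flow penalties and arbitrary stable, strictly causal links of finite order, and show that the message size for exactly optimal feedback is governed by the degree of a scalar continued fraction. For almost all weights, two sweeps with that many numbers suffice. For all weights, every protocol with continuous messages needs that many, up to a factor bounded by the link order, wherever enough of the path lies upstream. On a path with $N$ identical nodes and identical links, scalars suffice if the links are all-pass and the flows are free. In every other case the message size is $\Theta(N)$.

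## 1 Introduction

This paper concerns the communication needed to evaluate an optimal linear quadratic (LQ) control law for a transportation network. The optimal gain is dense, yet Heyden, Pates and Rantzer [1] found that on a path it can be applied by passing one number in each direction. Their model makes two idealizations: a shipment arrives intact after a whole number of samples, and shipping costs nothing. Both mattered in the application to irrigation [2], where the canal model had to be simplified and the penalties on internal flows set to zero.

Later work has enlarged the class of graphs. Adlercreutz and Pates [3] obtain sparse factorizations of the optimal law on trees whose links are pure delays. Hansson and Löfberg [4] solve the Riccati equation on oriented trees with unit delays, and observe numerically that a flow penalty fills in zeros of their factor. The failure of one construction does not, however, exclude another. For general strings of systems, Rice and Verhaegen [5] compute approximate controllers with low-rank off-diagonal blocks, and Massei and Saluzzi [6] bound the off-diagonal singular values of continuous-time Riccati solutions from above. These results give no lower bound on communication.

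Our main result bounds the message size from both sides by one easily computed integer. It extends the scalar sweeps of [1] to all-pass links and to nodes with unequal leakage. It also shows that, on a path of identical nodes and links, the class of links admitting bounded messages cannot be enlarged further.

### 1.1 Problem Formulation

There are $N\ge2$ nodes. Link $i$ carries the flow $u_i$ from node $i+1$ downstream to node $i$, where it arrives as $y_i$:

$$
\begin{aligned}
z_i[t+1]&=a_iz_i[t]-u_{i-1}[t]+y_i[t]+v_i[t]+d_i[t],\\
\xi_i[t+1]&=A_i\xi_i[t]+B_iu_i[t],\qquad y_i[t]=C_i\xi_i[t].
\end{aligned}\tag{1}
$$

Here $z_i$ is the level, $v_i$ is the controlled production, $a_i>0$, and $u_0=u_N=y_N=0$. The planned disturbances $d_i[t]$ are known and vanish for $t>H$, where $H\ge1$. Pure state feedback is covered by taking $H=1$ and $d=0$.

Each link is a minimal single-input single-output system of order $n_i\ge1$, with the eigenvalues of $A_i$ in the open unit disc. In the delay variable $\zeta$ its transfer function is

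$$
G_i(\zeta)=\sum_{t\ge1}C_iA_i^{t-1}B_i\,\zeta^t .
$$

Its delay $\tau_i\ge1$ is the order of the zero of $G_i$ at the origin. The link is *all-pass* if $|G_i|$ is constant on the unit circle. The problem is

$$
\text{minimize}\quad\sum_{t=0}^\infty\sum_{i=1}^N\big(q_iz_i[t]^2+r_iv_i[t]^2+s_iu_i[t]^2\big)\quad\text{subject to (1)},\tag{2}
$$

with $q_i,r_i>0$, $s_i\ge0$ and a given initial state. The problem in [1] is the case $a_i=1$, $G_i=\zeta^{\tau_i}$, $s_i=0$.

As in [1], node $i$ knows its state $x_i=(z_i,\xi_i)$ and its forecast $d_i$, and it chooses $v_i$ and $u_{i-1}$. A *protocol* is a fixed finite sequence of transmissions between neighbours. Each transmission is one real number, depending continuously on the sender's data and on the numbers it has received. Nonlinear messages and any number of rounds are allowed. A protocol is *exact* if, for all data, every node can afterwards determine its optimal inputs at time zero.

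### 1.2 Result Preview

Write $\tilde G(\zeta)=G(1/\zeta)$ and $c=2-\zeta-\zeta^{-1}$. Describe the nodes and links by

$$
w_i=\frac{a_ic+(1-a_i)^2}{q_i}+\frac1{r_i},\qquad h_i=G_i\tilde G_i ,
$$

which are rational functions of $c$. Form the continued fraction

$$
Y_1=w_1,\qquad Z_k=s_k+\frac{h_k}{Y_k},\qquad Y_{k+1}=w_{k+1}+\frac1{Z_k}.\tag{3}
$$

The message size on link $k$ is governed by

$$
\nu_k=\deg Z_k .
$$

Degrees of these functions are always taken in $c$, and count poles with multiplicity, including any at infinity.

In the setting of [1], $Y_k=c/\gamma_k+1/\rho_k$, where $\gamma_k$ and $\rho_k$ are the parameters of the first synthesis sweep there. Thus $\nu_k=1$, which explains the scalar messages.

This value is fragile. Suppose that flows are free and all links have the same travel time. If it is one sample or two samples, the optimal feedback needs one number in each direction. If it lies strictly between, then for all weights the least number that must travel upstream over link $k\le N/2$ is exactly $k$.

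## 2 Results

Only the upper bounds need the following assumption.

**Assumption 1.** For each $k<N$, the function $Y_k$ has a pole at $\zeta=0$, and has no zero in common with $\tilde G_k$ in $|\zeta|<1$.

This holds for almost all weights $q_i,r_i$. Given $Z_{k-1}$, the first condition excludes at most one value of $q_k$, and the second then excludes finitely many values of $r_k$. Section 4 gives classes where it holds for all weights.

The lower bounds involve two numbers describing the path upstream of link $k$. The first is

$$
\ell_k=1+\sum_{j=k+1}^{N-1}\tau_j\ \ge\ N-k .
$$

The second, $m_k$, is the least integer $m\ge1$ such that every link $j>k$ has $n_j\le m$ if $s_j>0$, and $n_j\le m+1$ if $s_j=0$.

For $d=0$, write the optimal cost as $x^\top Px$. Let $P_k$ be the block of $P$ with rows $x_{k+1},\dots,x_N$ and columns $x_1,\dots,x_k$.

**Theorem 1.**

1. *Under Assumption 1 there is an exact protocol consisting of two independent linear sweeps. Over each link $k$ it sends at most $\nu_k$ numbers downstream and at most $\nu_k+H-1$ upstream.*
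2. *For all weights, every exact protocol sends at least $\min(\nu_k,\ell_k)/m_k$ numbers upstream over link $k$, even if it only has to handle $d=0$.*
3. *For all weights, $\operatorname{rank}P_k\ge\min(\nu_k,\ell_k)$. Under Assumption 1, $\operatorname{rank}P_k\le\nu_k$.*

*In particular, if Assumption 1 holds, $\nu_k\le\ell_k$ and $m_k=1$, then the least upstream message size for the optimal feedback is exactly $\nu_k$.*

For homogeneous paths there is a complete dichotomy, with no exceptional weights.

**Theorem 2.** *Let all nodes share the parameters $a,q,r$, and let all links share a penalty $s$ and a transfer function $G$ of order $n$.*

1. *If $G$ is all-pass and $s=0$, two scalar sweeps evaluate the optimal feedback for every $N$.*
2. *Otherwise, every exact protocol sends at least $N/(3n)-4$ numbers upstream over link $\lfloor2N/3\rfloor$. Two sweeps with messages of size $2N$ always suffice.*

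*Proof.* Both theorems are proved in the appendix. Section 5 outlines the argument. ∎

**Remark 1.** The recursion (3) sees only the magnitudes $|G_i|$ on the unit circle. A delay is harmless because its magnitude is constant, and any other link with constant magnitude has the same effect on $\nu_k$. ◊

**Remark 2.** The lower bounds concern exact optimality. They do not say that a controller with short messages must perform badly. ◊

## 3 Implementation

### 3.1 From Ranks to Sweeps

Let $b_i=(x_i,d_i)$ be the data of node $i$. The optimal inputs of node $j$ have the form $\sum_iK_{ji}b_i$. Define

$$
K_k^\uparrow=(K_{ji})_{j>k\ge i},\qquad K_k^\downarrow=(K_{ji})_{j\le k<i}.
$$

The standard realization of quasiseparable matrices [7] turns the ranks of these blocks into message sizes, as follows.

Let $\delta_k$ be the class of $(b_1,\dots,b_k)$ modulo $\ker K_k^\uparrow$. It has $\operatorname{rank}K_k^\uparrow$ coordinates. Since $\ker K_{k-1}^\uparrow\times\{0\}\subseteq\ker K_k^\uparrow$, the class $\delta_k$ is a linear function of $\delta_{k-1}$ and $b_k$. Moreover, $\sum_{i<k}K_{ki}b_i$ is a linear function of $\delta_{k-1}$. This is the upstream sweep. The downstream sweep is its mirror image, and each node adds the two contributions to $K_{kk}b_k$.

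The coefficients are computed off-line from $K$. In contrast to [1], we do not give a distributed method for computing them.

### 3.2 Memory and Receding Horizons

Memory does not defeat the lower bound if the downstream state can receive arbitrary small perturbations at each step. One fixes the past and applies the proof to a small sphere around the unperturbed state.

Forecast revisions can play the same role. The optimal inputs depend on the data of node $i$ only through the sequence

$$
a_iz_i[0]\,\mathbf 1_{t=0}+C_iA_i^t\xi_i[0]+d_i[t].
$$

Suppose the links have finite impulse responses and $n_i\le H+1$. Then every state perturbation is equivalent to a change of forecast. If forecasts may be revised freely, the bound therefore holds at every step of a receding horizon implementation.

## 4 Examples

We evaluate $\nu_k$ for three natural extensions of [1]. In each, a link that departs from the ideal adds one number to the messages further upstream.

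**Corollary 1.** *Assumption 1 and the stated formula hold in each of the following cases.*

**(a) Flow penalties.** *If all links are all-pass, then for all weights*

$$
\nu_k=1+\#\{i<k:s_i>0\}.
$$

**(b) Non-integer delays.** *Let $s_i=0$ and $G_i=\zeta^{\tau_i}(1-\varphi_i+\varphi_i\zeta)$ with $0\le\varphi_i<1$. This is a travel time $\tau_i+\varphi_i$ under zero-order hold. For almost all weights, and for all weights if the nonzero $\varphi_i$ are equal,*

$$
\nu_k=1+\#\{i<k:\varphi_i>0\}.
$$

**(c) Dispersion.** *If $s_i=0$ and $G_i=(1-\alpha_i)\zeta^{\tau_i}/(1-\alpha_i\zeta)$ with $0\le\alpha_i<1$, then for all weights*

$$
\nu_k=1+\#\{i\le k:\alpha_i>0\}.
$$

*Proof.* Each $w_i$ is affine in $c$ with positive coefficients, and $\zeta=0$ corresponds to $c=\infty$. For (a) and (b) we show inductively that $Y_k$ has a simple pole at $c=\infty$ with positive leading coefficient.

(a) Here $h_k$ is a positive constant, so $\nu_k=\deg Y_k$, and $\tilde G_k=h_k/G_k$ has no zero in the disc. If $s_k=0$, then $1/Z_k=Y_k/h_k$ keeps the pole at infinity, and adding $w_{k+1}$ leaves the degree unchanged. If $s_k>0$, then $1/Z_k$ is finite at infinity, and adding $w_{k+1}$ creates one more pole.

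(b) Here $h_k=1-\varphi_k(1-\varphi_k)c$. The case $\varphi_k=0$ is as in (a). Otherwise $h_k$ has one zero $c_k\ge4$, and any zero of $\tilde G_k$ in the disc corresponds to it. Suppose $Y_k(c_k)\ne0$, which excludes at most one value of $r_k$. Division by $h_k$ then trades the pole of $Y_k$ at infinity for an additional pole at $c_k$. Hence $\nu_k=\deg Y_k$ and $\deg Y_{k+1}=\nu_k+1$. If the nonzero $\varphi_i$ are equal, nothing is excluded: $Y_k(c_k)$ is positive at the first such link and infinite at all later ones.

(c) Here $1/h_k=1+\alpha_kc/(1-\alpha_k)^2$, and $\tilde G_k$ has no zero in the disc. By induction $Y_k$ and $1/Z_k$ are nonconstant polynomials with positive coefficients, and $1/Z_k$ has the stated degree. ∎

When all $\tau_i=1$ in (b), we have $m_k=1$ and $\ell_k=N-k$, which gives the exact count in Section 1.2. By (a), the same count holds for unit delays with a positive penalty on every link, however small.

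The homogeneity in Theorem 2 cannot be dropped. Take

$$
G_i=\zeta(2\zeta-1),\qquad a_i=r_i=1,\qquad q_i=\frac1{2i},\qquad s_i=0 .
$$

Then $h_i=1+2c$, so no link is all-pass. Yet $Y_k=k(1+2c)$ and $Z_k=1/k$, so $\nu_k=0$. Assumption 1 holds because $\tilde G_i=(2-\zeta)/\zeta^2$. The optimal feedback therefore needs no messages at all. Completely decentralized regulators in other settings are studied in [8].

## 5 Proof Idea

Cut the path at link $k$ and prescribe the flow across the cut. Each side solves its own LQ problem and quotes a *price*, the gradient of its cost with respect to that flow. At the optimum the two prices cancel. In the frequency domain, the downstream price is $Z_k$ times the flow. Thus (3) is analogous to the classical formula for the impedance of a ladder network.

With the flow set to zero, the prices generated by initial states form two finite-dimensional spaces, $\mathcal P^-$ downstream and $\mathcal P^+$ upstream. Every pole of $Z_k$ contributes a mode to $\mathcal P^-$ (Lemma 2). Under Assumption 1 there are no other modes (Lemma 4), which gives the upper bounds.

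For the lower bounds we must exclude that these modes cancel before they affect the other side. Lemma 3 shows that, for all weights,

$$
\operatorname{rank}P_k=\min(\dim\mathcal P^-,\dim\mathcal P^+).
$$

The reason is that the two sides share a single scalar signal, so spectral factorization reduces the question to counting zeros of a polynomial. The identity is suggested by the rank theory of Sylvester equations with a rank-one right-hand side [9, 10], since in continuous time an off-diagonal Riccati block solves a Sylvester equation [6, Remark 1]. Our proof works directly with prices, and covers the singular matrices caused by delays and free flows.

Lemma 5 transfers the bound from $P$ to the gain. The final step, from rank to communication, is in the spirit of Abelson [11] and uses the antipodal argument of [12].

## 6 Conclusions and Future Work

On a homogeneous path, the optimal feedback admits messages of bounded size precisely when the links are all-pass and the flows are free. On general paths, the degree of (3) gives an upper bound for almost all weights and a lower bound for all weights.

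For links of high order, a factor $m_k$ remains between the bounds. Closing this gap, and quantifying the cost of using fewer than $\nu_k$ numbers, are left open.

## Appendix

Sequences belong to $\ell^2=\ell^2(\{0,1,\dots\})$ unless stated otherwise. Let $(\sigma f)[t]=f[t+1]$ and $\hat f(\zeta)=\sum_tf[t]\zeta^t$. Let $\mathcal R$ be the ring of real rational functions of $\zeta$ without poles in the closed unit disc. For $g\in\mathcal R$, the Taylor series defines a bounded operator $g(\sigma)$, and $g\mapsto g(\sigma)$ respects sums and products.

On the unit circle, induction in (3) gives $Y_k\in[w_k,\infty]$ and $0\le Z_k<\infty$, with $Z_k\not\equiv0$. The map $\zeta\mapsto c$ takes the open disc conformally onto the Riemann sphere minus $[0,4]$. Hence $Z_k$ has exactly $\nu_k$ poles in $|\zeta|<1$, and by symmetry exactly $\nu_k$ in $1<|\zeta|\le\infty$.

Fix $k$ and prescribe $u_k=u\in\ell^2$. The *downstream problem* consists of the nodes and links with index at most $k$, and has initial state $x^-$. The *upstream problem* consists of the rest, and has initial state $x^+$.

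**Lemma 1.** *The full, downstream and upstream problems each have a unique solution, linear in the data. It is characterized among $\ell^2$ trajectories by (1) and the existence of $\lambda_i\in\ell^2$ with*

$$
\begin{gathered}
r_iv_i=-\lambda_i,\qquad q_iz_i[t+1]=\lambda_i[t]-a_i\lambda_i[t+1],\\
\lambda_{i+1}=G_i(\sigma)\lambda_i+s_iu_i ,
\end{gathered}\tag{4}
$$

*where the last equation is imposed for each flow that is optimized.*

*The optimal cost is a bounded quadratic form in the data. Half of its gradient with respect to $d_i$, $z_i[0]$ and $\xi_i[0]$ is, respectively, $\lambda_i$, $\ q_iz_i[0]+a_i\lambda_i[0]$ and $\eta_i[0]$, where*

$$
\eta_i[t]=\sum_{l\ge0}(A_i^\top)^lC_i^\top\lambda_i[t+l].
$$

*For the two partial problems, half of the gradient with respect to $u$ is the price*

$$
p^-=G_k(\sigma)\lambda_k+s_ku,\qquad p^+=-\lambda_{k+1}.
$$

*Proof.* Solve the node equations for $u_{i-1}$, starting at the most upstream node. Since the links are stable, this bounds the $\ell^2$ norms of all flows in terms of $z$, $v$ and the data. So every trajectory of finite cost is in $\ell^2$, and the cost is coercive and strictly convex on the feasible set.

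Eliminate the link states. The remaining constraint map is onto, because $v_i$ enters node $i$ freely. The Lagrange multiplier theorem in Hilbert space therefore applies to

$$
\tfrac12\,\text{cost}+\sum_{i,t}\lambda_i[t]\big(a_iz_i[t]-u_{i-1}[t]+y_i[t]+v_i[t]+d_i[t]-z_i[t+1]\big).
$$

Differentiation in the variables gives (4), and differentiation in the data gives the gradients. ∎

The two partial solutions form the full solution exactly when $p^-+p^+=0$. For $d=0$ write

$$
p^\pm=O^\pm x^\pm+M^\pm u,\qquad\mathcal P^\pm=\operatorname{range}O^\pm .
$$

The operators $M^\pm$ are self-adjoint. Their sum $M$ is injective, by uniqueness of the full solution for zero data. A shifted solution of (1) and (4) is again a solution, so the finite-dimensional spaces $\mathcal P^\pm$ are $\sigma$-invariant.

The next lemma relates these objects to (3). For a two-sided sequence $u$, let $[u]_+$ be its restriction to $t\ge0$, and let $Zu$ be the sequence with transform $Z\hat u$. The Toeplitz operator on $\ell^2$ is $T(Z)u=[Zu]_+$.

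**Lemma 2.** *Let $Z^-=Z_k$. There is a real rational function $Z^+$ of $c$, finite and positive on the unit circle, such that:*

1. *$E^\pm=M^\pm-T(Z^\pm)$ has range in $\mathcal P^\pm$ and vanishes on $(\mathcal P^\pm)^\perp$;*
2. *$\dim\mathcal P^-\ge\nu_k$;*
3. *$\dim\mathcal P^+\ge\ell_k$.*

*Proof.* Take $d=0$ and $u\in\ell^2(\mathbb Z)$. After elimination of $z$ and $v$, the two-sided versions of (1) and (4) read

$$
w_i\hat\lambda_i=G_i\hat u_i-\hat u_{i-1},\qquad
\hat\lambda_{i+1}=\tilde G_i\hat\lambda_i+s_i\hat u_i .
$$

By (3), the downstream equations are solved by

$$
\hat\lambda_i=G_i\hat u_i/Y_i,\qquad\hat u_{i-1}=G_i\hat u_i-w_i\hat\lambda_i,\qquad i=k,\dots,1,
$$

and the price is $Z_ku$. For the upstream equations put $W_N=w_N$ and $W_j=w_j+h_jW_{j+1}/(1+s_jW_{j+1})$. A solution is

$$
\hat\lambda_{k+1}=-\frac{\hat u}{W_{k+1}},\qquad
\hat\lambda_{j+1}=\frac{\tilde G_j\hat\lambda_j}{1+s_jW_{j+1}},\qquad
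\hat u_j=-W_{j+1}\hat\lambda_{j+1}\qquad(k<j<N),
$$

and the price is $Z^+u$ with $Z^+=1/W_{k+1}$.

All these multipliers are bounded on the circle. Restricting to $t\ge0$ therefore gives solutions of the one-sided problems for some initial states, so

$$
[Z^\pm u]_+-M^\pm[u]_+\in\mathcal P^\pm .\tag{5}
$$

Taking $u$ supported on $t\ge0$ gives the range inclusion in part 1. The vanishing follows because $E^\pm$ is self-adjoint.

Taking $u$ supported on $t<0$ in (5) shows that $\mathcal P^-$ contains the range of the Hankel operator of $Z_k$. By Kronecker's theorem [13], the rank of this operator is the number of poles in $1<|\zeta|\le\infty$, namely $\nu_k$.

For part 3, consider the upstream states with arbitrary $z_j[0]$ and with

$$
\xi_j[0]\in\operatorname{span}\{B_j,A_jB_j,\dots,A_j^{\tau_j-2}B_j\},
$$

the span being zero if $\tau_j=1$. The free response from $A_j^lB_j$ is first nonzero at time $\tau_j-1-l$. So these states form a space of dimension $\ell_k$. On this space $y_j[0]=0$, and $y_j[1],\dots,y_j[\tau_j-1]$ determine $\xi_j[0]$ regardless of $u_j$.

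We show that $O^+$ is injective on this space. Suppose $\lambda_j=0$ and $u_{j-1}=0$. This holds for $j=k+1$ when $u=0$ and $O^+x^+=0$. By (4), $v_j=0$ and $z_j[t]=0$ for $t\ge1$. Then (1) gives $z_j[0]=0$ and $y_j=0$. If $j<N$, it follows that $\xi_j[0]=0$, and then $u_j=0$ because $G_j\ne0$. Now (4) gives $\lambda_{j+1}=0$. By induction $x^+=0$. ∎

We can now determine the rank of the coupling block.

**Lemma 3.** *With $n^\pm=\dim\mathcal P^\pm$, we have $\operatorname{rank}P_k=\min(n^-,n^+)$.*

*Proof.* For the initial state $(x^-,0)$, the optimal flow is the unique solution of $Mu=-O^-x^-$. These flows form a space $\mathcal U$ of dimension $n^-$. Differentiating the cost in $x^+$ gives $P_kx^-=(O^+)^*u$. Hence $\operatorname{rank}P_k\le\min(n^-,n^+)$ and

$$
\operatorname{rank}P_k=n^--\dim\big(\mathcal U\cap(\mathcal P^+)^\perp\big).\tag{6}
$$

The function $Z=Z^-+Z^+$ is finite and positive on the circle. By the Fejér–Riesz theorem, $Z=F\tilde F$ with $F,1/F\in\mathcal R$, and so $T(Z)=F(\sigma)F(\sigma)^*$. Both $F(\sigma)$ and its inverse are convergent power series in $\sigma$, so they preserve $\mathcal P^\pm$.

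Let $u\in\mathcal U\cap(\mathcal P^+)^\perp$. By Lemma 2, $E^+u=0$, and thus

$$
T(Z)u=Mu-E^-u\in\mathcal P^- .
$$

It follows that $f=F(\sigma)^*u$ lies in $\mathcal P^-$. Also $\langle f,p\rangle=\langle u,F(\sigma)p\rangle=0$ for every $p\in\mathcal P^+$. So $u\mapsto f$ embeds the intersection in (6) into $\mathcal P^-\cap(\mathcal P^+)^\perp$.

Let $\chi^\pm$ be the characteristic polynomial of $\sigma$ on $\mathcal P^\pm$. Its roots lie in the open disc, since $\sigma^tp\to0$ for every $p\in\ell^2$. By the Cayley–Hamilton theorem and a dimension count, $\mathcal P^\pm=\ker\chi^\pm(\sigma)$. Every $f\in\mathcal P^-$ therefore has a transform

$$
\hat f(\zeta)=\frac{g(\zeta)}{\zeta^{n^-}\chi^-(1/\zeta)},
$$

where $g$ is a polynomial of degree less than $n^-$.

Over $\mathbb C$, the space $\mathcal P^+$ is spanned by the sequences $\beta^t$ at the roots $\beta$ of $\chi^+$, together with their derivatives in $\beta$ at multiple roots. So $f\perp\mathcal P^+$ forces $\hat f$ to vanish at these roots with multiplicity. That is, $\chi^+$ divides $g$. Such polynomials $g$ form a space of dimension $\max(0,n^--n^+)$, and (6) completes the proof. ∎

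Next we show that the poles of $Z_k$ account for all downstream prices. Let $\chi_k(\zeta)$ be the monic polynomial of degree $\nu_k$ whose roots are the poles of $Z_k$ in the disc. Then $\chi_k$ and $\chi_kZ_k$ belong to $\mathcal R$ and have no common zero in the closed disc.

**Lemma 4.** *Let Assumption 1 hold, and let $d_i[t]=0$ for $t\ge2$. For every $x^-$ and $u$, the downstream price at link $k$ satisfies*

$$
\chi_k(\sigma)p^-=(\chi_kZ_k)(\sigma)u .
$$

*Proof.* We repeatedly use one observation. If two rational functions have no common zero in the closed disc, and multiplying a rational $g$ by either of them gives an element of $\mathcal R$, then $g\in\mathcal R$.

Put $f=\chi_kG_k/Y_k$. Both $fY_k=\chi_kG_k$ and $f\tilde G_k=\chi_k(Z_k-s_k)$ are in $\mathcal R$. By Assumption 1, and since $Y_k$ has no zero on the circle, $f\in\mathcal R$. Also $f/\zeta^2\in\mathcal R$, because $G_k(0)=0$ and $Y_k$ has a pole at the origin. In particular $fw_k\in\mathcal R$.

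*The node.* Substituting (4) into (1) at times $t\ge2$ gives $(\zeta^2w_k)(\sigma)\lambda_k=\sigma^2(y_k-u_{k-1})$. Applying $(f/\zeta^2)(\sigma)$ yields

$$
(fw_k)(\sigma)\lambda_k=f(\sigma)(y_k-u_{k-1}).\tag{7}
$$

*The incoming link.* Write $\tilde G_k=\Gamma/\Delta$ with $\Delta=\det(\zeta I-A_k)$. For every initial state, $\Delta(\sigma)y_k=\Gamma(\sigma)u$. By minimality $\Gamma$ and $\Delta$ are coprime, so the observation gives $f/\Delta\in\mathcal R$. Applying $(f/\Delta)(\sigma)$ yields

$$
f(\sigma)y_k=\big(\chi_k(Z_k-s_k)\big)(\sigma)u .\tag{8}
$$

*The outgoing link.* We claim that

$$
(\chi_kG_k-fw_k)(\sigma)\lambda_k=f(\sigma)u_{k-1}.\tag{9}
$$

For $k=1$ both sides vanish. For $k>1$, the downstream price at link $k-1$ equals $\lambda_k$ by (4). By induction on $k$,

$$
\chi_{k-1}(\sigma)\lambda_k=(\chi_{k-1}Z_{k-1})(\sigma)u_{k-1}.
$$

By (3), $f/Z_{k-1}=\chi_kG_k-fw_k\in\mathcal R$. The observation then gives $g=f/(\chi_{k-1}Z_{k-1})\in\mathcal R$, and applying $g(\sigma)$ proves (9).

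Adding (7) and (9), and using (8), gives $(\chi_kG_k)(\sigma)\lambda_k=(\chi_k(Z_k-s_k))(\sigma)u$. The lemma follows on adding $s_k\chi_k(\sigma)u$ to both sides. ∎

The last lemma passes from the cost to the gain. Let $L_k$ be the restriction of $K_k^\uparrow$ to $d=0$. It maps $x^-$ to the *upstream inputs* $(v_j,u_{j-1})_{j>k}$.

**Lemma 5.** $\operatorname{rank}P_k\le m_k\operatorname{rank}L_k$.

*Proof.* Write $m=m_k$. Let $\mathcal X_t$ be the space of those $x^-$ for which the optimal trajectory from $(x^-,0)$ has zero upstream inputs at all times before $t$. On $\mathcal X_t$ we have $x^+[t]=0$, so the upstream inputs at time $t$ equal $L_kx^-[t]$. Thus $\mathcal X_{t+1}$ has codimension at most $\operatorname{rank}L_k$ in $\mathcal X_t$. It suffices to show that $P_k$ vanishes on $\mathcal X_m$.

Take $x^-\in\mathcal X_m$ and $j>k$. Then $v_j[t]=0$ for $t<m$ and $z_j[m]=0$. Since $a_j\ne0$, (4) gives $\lambda_j[t]=0$ for all $t\le m$. For $j<N$, the definition of $m$ now gives, for $0\le t<n_j$,

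$$
\eta_j[t]=A_j^\top\eta_j[t+1],\qquad
B_j^\top\eta_j[t+1]=\lambda_{j+1}[t]-s_ju_j[t]=0 .
$$

Hence $B_j^\top(A_j^\top)^l\eta_j[n_j]=0$ for $0\le l<n_j$. Controllability gives $\eta_j[n_j]=0$, and so $\eta_j[0]=0$. By Lemma 1 the gradient of the cost in $x^+$ vanishes, which means that $P_kx^-=0$. ∎

*Proof of Theorem 1.* Lemma 4 with $u=0$ gives $\mathcal P^-\subseteq\ker\chi_k(\sigma)$ under Assumption 1. This kernel has dimension $\nu_k$. Part 3 now follows from Lemmas 2 and 3.

For part 1, Section 3.1 shows that it suffices to bound two ranks.

First let the upstream data be zero, and let $p^0$ be the downstream price for $u=0$. Lemma 4, applied to the solution shifted by $H-1$ steps, gives $\sigma^{H-1}\chi_k(\sigma)p^0=0$. So $p^0$ lies in a space of dimension $\nu_k+H-1$. The optimal flow solves $Mu=-p^0$, and it determines the upstream inputs linearly. Thus $\operatorname{rank}K_k^\uparrow\le\nu_k+H-1$.

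Next let the downstream data be zero. For $i\le k$, the inputs $v_i[0]$ and $u_{i-1}[0]=v_i[0]-z_i[1]$ are linear in $\lambda_i[0]$ and $\lambda_i[1]$, by (4). Symmetry of the quadratic form in Lemma 1 gives $\lambda_i[t]=\langle p^{i,t},u\rangle$, where $p^{i,t}$ is the price caused by $d_i[t]=1$ alone. For $t\le1$, Lemma 4 places $p^{i,t}$ in $\ker\chi_k(\sigma)$. The inputs therefore depend only on the projection of $u$ onto this kernel, and $\operatorname{rank}K_k^\downarrow\le\nu_k$.

For part 2, Lemma 5 and part 3 give $\operatorname{rank}L_k\ge\min(\nu_k,\ell_k)/m_k$. Suppose a protocol sends $b<\operatorname{rank}L_k$ numbers upstream over link $k$. Set $d=0$ and $x^+=0$, and restrict $x^-$ to the unit sphere of a $(b+1)$-dimensional subspace on which $L_k$ is injective. The transmitted numbers define a continuous map from this sphere to $\mathbb R^b$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm x^-$. The upstream nodes cannot distinguish these two cases, although their optimal inputs $\pm L_kx^-$ differ. So the protocol is not exact. ∎

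*Proof of Theorem 2.* Part 1 follows from Corollary 1(a) and Theorem 1. The upper bound in part 2 follows from Section 3.1, since $K$ has fewer than $2N$ rows.

For the lower bound, put $\theta=1+h+sw$ and $\kappa=h/\theta^2$. We first check that $\kappa$ is not constant. If it were, it would be positive. When $s=0$, the identity $h=\kappa(1+h)^2$ would make $h$ constant, which is the excluded all-pass case. When $s>0$, the identity $sw=\theta-1-\kappa\theta^2$ would equate a function of degree one with a function of degree $2\deg\theta$.

Let $e_k=1+wZ_k$. By (3), $e_1=\theta$ and $e_k=\theta-h/e_{k-1}$. Hence

$$
\frac{e_k}{\theta}=\frac{f_k(\kappa)}{f_{k-1}(\kappa)},\qquad
f_0=f_1=1,\qquad f_k(X)=f_{k-1}(X)-Xf_{k-2}(X).
$$

The polynomial $f_k(X)=\sum_j\binom{k-j}{j}(-X)^j$ has degree $\lfloor k/2\rfloor$. Consecutive polynomials are coprime, by the recursion and $f_k(0)=1$. Degrees multiply under composition, so $\deg(e_k/\theta)\ge\lfloor k/2\rfloor$.

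On the other hand, $\deg h\le n$, because the poles of $h$ in the disc are among those of $\tilde G$. Thus $\deg\theta\le n+1$. Since also $\deg e_k\le\nu_k+1$, we obtain

$$
\nu_k\ge\lfloor k/2\rfloor-n-2 .
$$

For $k=\lfloor2N/3\rfloor$ this gives $\nu_k\ge N/3-n-3$, while $\ell_k\ge N/3$ and $m_k\le n$. By Theorem 1, at least $(N/3-n-3)/n\ge N/(3n)-4$ numbers are needed. ∎
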